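\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\title{\bf Metastable states of Blume-Emery-Griffiths and other Hebbian neural networks at small extensive loading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The metastable states of fully connected Hebbian networks with finitely many neuron states are counted rigorously, for sequential dynamics at positive temperature and $p=\alpha N$ random patterns, with $\alpha>0$ sufficiently small. If the susceptibilities of the zero-loading theory stay away from one, as they do for any non-zero Hebbian bias in every channel, there are only polynomially many slow modes. If that theory also has no marginal solution, their number is an explicit polynomial in $p$, a gap of order one lies above them, and every initial configuration relaxes in $O(N)$ sweeps to a mixture of the corresponding states. For the Blume-Emery-Griffiths network with activity $7/9\le a<1$, an explicit temperature interval is found in which the only states are the paramagnet and $p$ quadrupolar states. For the Hopfield couplings at any $0<T<1$, a suitable bias leaves only single-pattern states and one null state. For $0.95\le T<1$ and a weak bias there are exactly $2p+1$ states, and every configuration whose largest overlap leads the others by a fixed margin is decoded in $O(\log N)$ sweeps.
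\end{abstract}

\section{Introduction}

Maximizing the mutual information of a network of three-state neurons leads to a Hamiltonian of the Blume-Emery-Griffiths (BEG) type \cite{DK,BV02}. Its replica-symmetric phase diagram has been obtained by Boll\'e and Verbeiren \cite{BV}, for one condensed pattern. As in the Potts network \cite{BDH}, it contains a crossover region, where states carrying information coexist with the paramagnet instead of the spin glass. At large pattern activity these include the quadrupolar states, which recall the active sites of a pattern but not their signs. The Hopfield model \cite{H82} has no such region, since its retrieval phase lies entirely below the spin-glass line \cite{AGS87}.

The crossover region suggests that plain Hebbian couplings can store extensively many patterns without creating false memories, which has been a goal of the subject since its beginning \cite{HFP}. A phase diagram cannot decide this. It does not see mixtures of several patterns, and it does not exclude traps for the dynamics which solve none of its equations. What is needed is a list of all metastable states, with a proof that the list is complete.

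Rigorous work at extensive loading has established the stability of the patterns and the structure of the Gibbs measure near them \cite{N88,KP,BG,T98} and, recently, the free energy of the Hopfield model \cite{ABC}. For storage bounds in the BEG network we refer to \cite{LV}. Large families of spurious states are constructed in \cite{G25}, and their disappearance in threshold-linear networks has been studied in mean-field theory \cite{RT}. The slow modes of the dynamics are understood for mean-field models with a fixed number of order parameters \cite{BEGK}. The general bound of \cite{KLV} on the number of slow modes is exponential in the number of large eigenvalues of the coupling matrix, which here is of order $N$. We know of no earlier complete enumeration for a network which stores $\alpha N$ patterns.

Our results, all for positive temperature and sufficiently small $\alpha>0$, are as follows. For a general multi-state Hebbian network, under two non-degeneracy conditions on its zero-loading equations, the metastable states are exactly those given by the stable solutions of these equations. Each has an exponentially long lifetime and an internal mixing time $O(\log N)$, and the network reaches them from every initial configuration. The first condition alone, which always holds in the presence of a Hebbian bias in every channel, already limits the number of slow modes to a power of $N$. Next, for the BEG network with $7/9\le a<1$ we find a temperature interval with exactly $p+1$ states. We also show that for $a$ near one there are stable quadrupolar solutions involving many patterns, with a lower zero-loading free energy than the solution considered in \cite{BV}. Finally, at every $T<1$ a suitable bias removes the mixture states of the Hopfield model and replaces its spin glass by a single state. For $0.95\le T<1$ and a weak bias, the resulting network finds the nearest pattern whenever that pattern leads by a fixed margin.

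The proof uses several known ideas: Gaussian linearization as a route to functional inequalities \cite{BB}, local convexity near the patterns \cite{BG}, uniform convergence of gradients and Hessians \cite{MBM}, and the localization of semiclassical eigenfunctions at critical points \cite{W82,S83}. That an external field can simplify a glassy landscape is familiar from spherical spin glasses \cite{FL,HS}. The point here is that localization survives in a dimension proportional to $N$, and that all critical points can be classified.

Section \ref{s:model} defines the networks and their dynamics. Section \ref{s:mf} sets up the zero-loading equations for arbitrarily many condensed patterns. The general theorem is proved in section \ref{s:res} and applied there to the BEG and Hopfield models. Section \ref{s:end} discusses what remains open, and the appendix proves two uniform estimates.

\section{The model}\label{s:model}

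The neurons $\sigma_1,\dots,\sigma_N$ take values in a finite set $\mathcal S$ carrying positive weights $\rho$. They interact through $d$ channels, described by a function $f:\mathcal S\to\R^d$ into which the inverse temperature $\beta=1/T$ is absorbed. There are $p=\lfloor\alpha N\rfloor$ patterns. Pattern $\mu$ is represented at site $i$ by a vector $X_i^\mu\in\R^d$. These vectors are independent copies of a bounded vector with mean zero and identity covariance. The Gibbs measure is
\begin{equation}\label{gibbs}
\pi(\sigma)\propto\prod_i\rho(\sigma_i)\,
\exp\Big[\frac1{2N}\sum_{i\ne i'}\sum_{\mu,q}X^\mu_{iq}X^\mu_{i'q}f_q(\sigma_i)f_q(\sigma_{i'})
+\sum_{i,\mu,q}\frac{b_q}{\sqrt p}X^\mu_{iq}f_q(\sigma_i)\Big].
\end{equation}
We call $b\in\R^d$ the Hebbian bias. It gives each neuron a threshold proportional to the sum of the patterns at its site, and it may be zero.

For the BEG network of \cite{BV}, $\mathcal S=\{-1,0,1\}$, and $\xi_i^\mu$ equals $\pm1$ with probability $a/2$ each and $0$ otherwise. With $\eta=\xi^2-a$ and $v=a(1-a)$,
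\begin{equation}\label{beg}
X=\Big(\frac{\xi}{\sqrt a},\frac{\eta}{\sqrt v}\Big),\quad
f(\sigma)=\big(\sqrt{\beta A}\,\sigma,\sqrt{\beta B}\,\sigma^2\big),\quad
A=\frac1a,\quad B=\frac1v,\quad \rho=1,\quad b=0 .
\end{equation}
For the Hopfield model with bias $\varepsilon$, neurons and unbiased patterns take the values $\pm1$, and
\begin{equation}\label{hop}
H=-\frac1{2N}\sum_{i\ne i'}\sum_\mu\xi_i^\mu\xi_{i'}^\mu\sigma_i\sigma_{i'}
-\frac{\varepsilon}{\sqrt p}\sum_{i,\mu}\xi_i^\mu\sigma_i .
\end{equation}
This is the case $d=1$, $X=\xi$, $f=\sqrt\beta\,\sigma$, $b=\sqrt\beta\,\varepsilon$. The term in $\varepsilon$ is suggested by \eqref{beg}, where the mean of $\sigma^2$ generates a threshold of a similar kind, of size $\sqrt\alpha$.

Each neuron is redrawn at rate one from its conditional law under $\pi$, so that a unit of time is one sweep. Let $P_t=e^{t\mathcal L}$ be the transition kernel and $0=\lambda_1\le\lambda_2\le\cdots$ the eigenvalues of $-\mathcal L$. The Dirichlet form is
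\[
\cE(\psi)=\sum_i\E_\pi\Var_\pi(\psi\mid\sigma_{-i}),
\]
where $\sigma_{-i}$ stands for all neurons except $\sigma_i$.

A vector $z\in\R^{dp}$ consists of $p$ blocks $z^\mu\in\R^d$ or, equivalently, of $d$ channels $z_q\in\R^p$. Norms of vectors are Euclidean. Define $L_i:\R^{dp}\to\R^d$, the vector $w$, and the shifted overlap vector $Z$ by
\begin{equation}
(L_iz)_q=\sum_\mu X_{iq}^\mu z_q^\mu,\qquad w_q^\mu=\frac{b_q}{\sqrt p},\qquad
Z(\sigma)=w+\frac1N\sum_iL_i^{\mathsf T}f(\sigma_i).
\end{equation}
In the BEG network $Z^\mu=\sqrt\beta\,(m_\mu,l_\mu)$, where $m_\mu=(aN)^{-1}\sum_i\xi_i^\mu\sigma_i$ and $l_\mu=(vN)^{-1}\sum_i\eta_i^\mu\sigma_i^2$ are the order parameters of \cite{BV}.

\section{Mean-field theory with many condensed patterns}\label{s:mf}

Let $G(h)=\ln\sum_{x\in\mathcal S}\rho(x)e^{h\cdot f(x)}$. This function is convex, and each of its derivatives is bounded. For a square-summable sequence $z=(z^1,z^2,\dots)$ in $\R^d$ and for $s\in\R^d$, put
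\begin{equation}\label{phi}
h_q=\sum_\mu z_q^\mu X_q^\mu+s_qg_q,\qquad
\varphi(z,s)=\tfrac12|z|^2+\tfrac12|s-b|^2-\E G(h),
\end{equation}
with independent standard Gaussians $g_q$. The Gaussian term represents the joint effect of many small overlaps. A \emph{solution} is a critical point of $\varphi$, that is,
\begin{equation}\label{fp}
z_q^\mu=\E X_q^\mu\partial_qG(h),\qquad (1-\chi_q)s_q=b_q,\qquad\text{where }\chi_q=\E\,\partial_q^2G(h).
\end{equation}
Its \emph{order} is the number of non-zero blocks $z^\mu$. Our first condition is that the susceptibilities stay away from one:
\begin{equation}\label{C}
\inf_{\text{solutions}}\ \min_q|1-\chi_q|>0 .
\end{equation}
By Bessel's inequality every solution satisfies $|z|^2+|s-b|^2\le\max|f|^2$. Hence \emph{\eqref{C} holds, at every positive temperature, whenever all $b_q$ are non-zero}.

A Taylor expansion in $z^\mu$ gives, for any field of the form \eqref{phi} and with a uniform constant,
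\begin{equation}\label{taylor}
\E X_q^\mu\partial_qG(h)=\chi_qz_q^\mu+O(|z^\mu|^2).
\end{equation}
Under \eqref{C}, every non-zero block of a solution therefore has norm at least some $c_0>0$. Consequently the order is bounded, and the solutions of order $k$, written without their zero blocks, form a compact set $\Sigma_k\subset\R^{d(k+1)}$.

We call $x\in\Sigma_k$ \emph{stable} if all $\chi_q<1$ and the Hessian of $\varphi$ on $\R^{d(k+1)}$ is positive definite. We call it \emph{unstable} if some $\chi_q>1$ or this Hessian has a negative eigenvalue, and \emph{marginal} in the remaining case. Instability is an open condition and stable solutions are isolated. So, if there is no marginal solution, the number $\cN_k$ of stable points of $\Sigma_k$ is finite.

For $I=\{\mu_1<\dots<\mu_k\}\subset\{1,\dots,p\}$ and $x=(z^1,\dots,z^k,s)$, let $\iota_Ix\in\R^{dp}$ have the blocks $z^1,\dots,z^k$ at the positions in $I$ and the block $s/\sqrt{p-k}$ at every other position. The map $\iota_I$ is a linear isometry onto a subspace $E_I$, with orthogonal projection $\Pi_I$. The images of solutions are called embedded solutions, and those of stable solutions are called \emph{centres}. In the absence of marginal solutions, and for large $p$, the number of centres is
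\begin{equation}\label{count}
\cN=\sum_k\cN_k\binom pk .
\end{equation}

\section{Metastability and retrieval properties}\label{s:res}

Denote the centres by $z_1,z_2,\dots$ and put $W_j(r)=\{\sigma:|Z(\sigma)-z_j|\le r\}$. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

\begin{theorem}\label{t:main}
Assume \eqref{C}. There is $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$ and large $N$, with probability at least $1-e^{-cN}$ over the patterns:
\begin{itemize}
\item[(a)] At most $N^C$ eigenvalues of $-\mathcal L$ lie below $c$.
\end{itemize}
Assume also that no solution is marginal, and fix a sufficiently small $r>0$. Then, with $\alpha_0$ depending on $r$, there are in addition probability measures $\pi_1,\dots,\pi_\cN$ on $\mathcal S^N$ such that:
\begin{itemize}
\item[(b)] $\lambda_\cN\le e^{-cN}$ and $\lambda_{\cN+1}\ge c$, with $\cN$ given by \eqref{count}.
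\item[(c)] $\pi_j(W_j(r))\ge1-e^{-cN}$, and for every $\sigma\in W_j(r)$ and $0\le t\le e^{cN}$,
\begin{equation}\label{mix}
\|P_t(\sigma,\cdot)-\pi_j\|_{\rm TV}\le C\sqrt N\,e^{-ct}+e^{-cN}.
\end{equation}
\item[(d)] For every $\sigma\in\mathcal S^N$ and every $t\ge CN$, the law $P_t(\sigma,\cdot)$ is within $e^{-cN}$ in total variation of a convex combination of the $\pi_j$.
\end{itemize}
\end{theorem}

Parts (b)--(d) are what we mean by saying that the network has exactly $\cN$ metastable states. We first study the free energy averaged over the patterns, in dimension $dp\to\infty$, and then pass to the actual network.

\subsection{Low loading}\label{s:low}

Let $L$ have the law of $L_i$, and define on $\R^{dp}$
\[
\Phi(z)=\tfrac12|z-w|^2-\E G(Lz).
\]
We have $\nabla^2\Phi\preceq1$. Since $\E|Lu|^4\le C|u|^4$, both $\nabla\Phi$ and $\nabla^2\Phi$ (in operator norm) are Lipschitz, uniformly in $p$.

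\begin{lemma}\label{l:low}
Assume \eqref{C} and let $p\to\infty$ along any sequence.
\begin{itemize}
\item[(i)] If $|\nabla\Phi(\zeta_p)|\to0$, the distance from $\zeta_p$ to the set of embedded solutions tends to zero.
\item[(ii)] For fixed $x\in\Sigma_k$, uniformly in $I$, we have $\nabla\Phi(\iota_Ix)\to0$. Up to $o(1)$ in operator norm, $\nabla^2\Phi(\iota_Ix)$ acts as $\nabla^2\varphi(x)$ on $E_I$ and as multiplication by $1-\chi_q$ on channel $q$ of $E_I^\perp$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to argue along subsequences.

(i) The $\zeta_p$ are bounded, because $|\nabla\Phi(z)-(z-w)|\le\max|f|$. Order their blocks by decreasing norm and extract a subsequence along which each block converges, say to $z^\mu$. Choose $k_p\to\infty$, with $k_p=o(p)$, so slowly that the first $k_p$ blocks converge to $z$ in $\ell^2$. The remaining part $u_p$ satisfies $\max_\mu|u_p^\mu|\to0$, and we may assume that the norm of its channel $q$ tends to a limit $t_q$.

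By Lindeberg's theorem, $L\zeta_p$ converges in law, jointly with any fixed $X^\mu$, to the field \eqref{phi} with $s_q=\pm t_q$. The first equation in \eqref{fp} follows. Applying \eqref{taylor} to the blocks of $u_p$, with a total error of norm at most $C|u_p|\max_\mu|u_p^\mu|$, we get
\[
(1-\chi_q)u_{p,q}=w_q+o(1).
\]
Thus $|1-\chi_q|t_q=|b_q|$, and $(z,s)$ is a solution for a suitable choice of signs. By \eqref{C} its order is finite and $u_{p,q}=w_q/(1-\chi_q)+o(1)$. This proves (i).

(ii) Uniformity in $I$ is a consequence of symmetry, and the statement on the gradient follows from the same computation. Write a unit vector as $u=\iota_Iy+u'$ with $u'\perp E_I$. Then $u'$ vanishes on $I$ and each of its channels sums to zero. Along a subsequence, let $y$ and the norms $|u'_q|$ converge, and split $u'$ as above into a convergent part and a part with vanishing largest block.

The second part is asymptotically orthogonal to the constant vectors. By the multivariate Lindeberg theorem, the limit of $Lu'$ is therefore independent of the limit of $(L\iota_Ix,L\iota_Iy)$. It is centred, with diagonal covariance $\lim|u_q'|^2$. Since fourth moments are bounded,
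\[
u\cdot\nabla^2\Phi(\iota_Ix)u=1-\E\,Lu\cdot\nabla^2G(L\iota_Ix)Lu
=y\cdot\nabla^2\varphi(x)y+\sum_q(1-\chi_q)|u_q'|^2+o(1).\qedhere
\]
\end{proof}

By (ii), each solution $x$ has numbers $0<r_x<c_0/10$ and $\kappa_x>0$ such that, for large $p$, throughout the ball of radius $4r_x$ about $\iota_Ix$,
\begin{equation}\label{curv}
\begin{cases}
\partial_e^2\Phi\le-2\kappa_x\ \text{for one fixed unit vector }e, & x\text{ unstable},\\
\nabla^2\Phi+\Pi_I\succeq2\kappa_x, & x\text{ marginal},\\
\nabla^2\Phi\succeq2\kappa_x, & x\text{ stable}.
\end{cases}
\end{equation}
Select finitely many solutions $x$ such that the open balls of radius $r_x/4$ about them cover all the sets $\Sigma_k$. Let $\kappa$ be the least of their $\kappa_x$. The balls of radius $r_x$ about the points $\iota_Ix$, for selected $x$ and arbitrary $I$, will be called \emph{basic balls}. Those with different $I$ are disjoint, even after enlargement by a factor four. Hence every point lies in a bounded number of basic balls.

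When no solution is marginal we select all stable solutions and give them the radius $r_x=r$. We take $r$ so small that distinct centres are more than $8r$ apart.

By (i) there is $\gamma>0$ such that, for large $p$,
\begin{equation}\label{slope}
|\nabla\Phi|\ge2\gamma\quad\text{outside the basic balls shrunk to half their radius.}
\end{equation}

\subsection{Finite loading}

Given $\sigma$ with law $\pi$, let $z$ be Gaussian with mean $Z(\sigma)$ and covariance $N^{-1}$ times the identity. Put
\[
\rho_i(x)=\rho(x)\exp\Big[-\frac1{2N}\sum_{\mu,q}(X_{iq}^\mu)^2f_q(x)^2\Big]=\rho(x)e^{O(\alpha)},
\]
and define $G_i$ like $G$, with $\rho_i$ in place of $\rho$. Then $\pi(\sigma)\propto e^{N|Z(\sigma)|^2/2}\prod_i\rho_i(\sigma_i)$. Given $z$, the neurons are therefore independent, with weights $\rho_i(x)e^{L_iz\cdot f(x)}$, and $z$ has the law
\[
\nu(dz)\propto e^{-N\Phi_N(z)}dz,\qquad
\Phi_N(z)=\tfrac12|z-w|^2-\frac1N\sum_iG_i(L_iz).
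\]
The following two estimates are proved in the appendix.

\begin{lemma}\label{l:unif}
Fix $R,\delta>0$. If $\alpha$ is small enough, then with probability at least $1-e^{-cN}$
\begin{gather}
\frac1N\sum_i|L_iu|^2\le2|u|^2\quad\text{for all }u\in\R^{dp},\label{op}\\
|\nabla\Phi_N(z)-\nabla\Phi(z)|+\|\nabla^2\Phi_N(z)-\nabla^2\Phi(z)\|\le\delta\quad\text{for all }|z|\le R.\label{close}
\end{gather}
\end{lemma}

\begin{lemma}\label{l:track}
Fix $t_0,\delta>0$. If $\alpha$ is small enough, the following holds with probability at least $1-e^{-cN}$ over the patterns. For every initial configuration $\sigma$, except with probability $e^{-cN}$, the vector $Z(\sigma(t))$ stays for all $t\le t_0$ within $\delta$ of the solution of $\dot\zeta=-\nabla\Phi(\zeta)$, $\zeta(0)=Z(\sigma)$.
\end{lemma}

By \eqref{op}, both $|Z(\sigma)-w|$ and $|\nabla\Phi_N(z)-(z-w)|$ are at most $\sqrt2\max|f|$. In particular $\pi(\sigma)\ge e^{-CN}$ for all $\sigma$. We take $R$ large and $\delta$ small. Then $\Phi_N$ satisfies \eqref{curv} and \eqref{slope}, for the selected $x$, with $\kappa$ and $\gamma$ in place of $2\kappa_x$ and $2\gamma$.

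We use the subadditivity of variance and entropy for product measures. We also use the following inequalities \cite{BL76,BL00}: a probability measure with density proportional to $e^{-V}$ on a convex set, where $\nabla^2V\succeq K>0$, satisfies
\begin{equation}\label{BL}
\Var F\le K^{-1}\,\E|\nabla F|^2,\qquad \Ent F\le(2K)^{-1}\,\E\big(|\nabla F|^2/F\big)\quad(F>0).
\end{equation}

\begin{proof}[Proof of theorem \ref{t:main}]
\emph{Step 1: localization.} Let $u$ be a bounded Lipschitz function and $e$ a unit vector. Expanding $\int(\partial_eu-\frac N2u\,\partial_e\Phi_N)^2d\nu\ge0$ and integrating by parts gives
\begin{equation}\label{witten}
\int(\partial_eu)^2d\nu\ge\int u^2\Big[\frac{N^2}4(\partial_e\Phi_N)^2-\frac N2\partial_e^2\Phi_N\Big]d\nu .
\end{equation}
If $u$ is supported in an unstable basic ball, this yields $\int|\nabla u|^2d\nu\ge\frac12\kappa N\int u^2d\nu$. If $u$ vanishes on all the half-radius balls, we sum \eqref{witten} over an orthonormal basis. Since $\Delta\Phi_N\le dp$, we obtain
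\[
\int|\nabla u|^2d\nu\ge N^2\Big(\frac{\gamma^2}4-\frac{d\alpha}2\Big)\int u^2d\nu .
\]
The extensive dimension thus costs only the term $d\alpha/2$. We require $d\alpha<\gamma^2/4$.

For each basic ball $D$ choose a radial cutoff $0\le\omega_D\le1$, supported in $D$ and equal to one up to three quarters of its radius. Choose $0\le\omega_0\le1$ vanishing on the half-radius balls and equal to one outside the three-quarter balls, as a minimum of radial functions. The Lipschitz constants are bounded independently of $N$, the supports have bounded overlap, and $\omega_0^2+\sum_D\omega_D^2\ge1$.

Let $F$ be bounded and Lipschitz. Apply the two bounds to $\omega_0F$ and to $\omega_DF$ for unstable $D$. The derivatives of the cutoffs contribute at most $CN^{-1}\int F^2d\nu$, which is absorbed for large $N$. Hence
\begin{equation}\label{loc}
\int F^2d\nu\le\frac CN\int|\nabla F|^2d\nu+2{\sum_D}'\int_DF^2d\nu ,
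\end{equation}
where the prime restricts the sum to stable and marginal basic balls.

\emph{Step 2: return to the neurons.} For a function $\psi$ on $\mathcal S^N$ let $F(z)=\E[\psi\mid z]$. Then $\partial_eF=\Cov(\psi,Ne\cdot Z\mid z)$. Up to a constant, $Ne\cdot Z=\sum_iL_ie\cdot f(\sigma_i)$. Given $z$ its terms are independent, and by \eqref{op} their squared ranges add up to at most $CN$. Therefore
\begin{equation}\label{grad}
\frac1{CN}\int|\nabla F|^2d\nu\le\E\Var(\psi\mid z)\le\sum_i\E\Var(\psi\mid z,\sigma_{-i})\le\cE(\psi).
\end{equation}
Since $\E_\pi\psi^2=\E\Var(\psi\mid z)+\int F^2d\nu$, inequality \eqref{loc} gives
\begin{equation}\label{key}
\E_\pi\psi^2\le C\cE(\psi)+2{\sum_D}'\int_DF^2d\nu .
\end{equation}

\emph{Step 3: upper bounds on the number of slow modes.} If $D$ is stable and $\int_DF\,d\nu=0$, then \eqref{BL} gives $\int_DF^2d\nu\le(\kappa N)^{-1}\int_D|\nabla F|^2d\nu$. In the absence of marginal solutions, \eqref{grad} and \eqref{key} then show that $\E_\pi\psi^2\le C\cE(\psi)$ on a subspace of codimension at most $\cN$. By the min-max principle, $\lambda_{\cN+1}\ge c$.

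If $D$ is marginal, cut it into convex cells by requiring that $\Pi_Iz$ lie in a cube of side $N^{-1/2}$ in $E_I$. Let $y$ be the midpoint of such a cube. The Hessian of $\Phi_N+\frac12|\Pi_Iz-y|^2$ is at least $\kappa$, and on the cell the added term changes the density by a bounded factor. So $\nu$ conditioned on the cell satisfies the first inequality in \eqref{BL} with constant $C/N$. There are at most $N^C$ cells and stable balls altogether, since the order of the solutions is bounded. Imposing $\int F\,d\nu=0$ on each of them proves (a).

From now on there are no marginal solutions.

\emph{Step 4: the states $\pi_j$.} Within distance $4r$ of $z_j$, the flow of lemma \ref{l:track} satisfies
\[
\frac d{dt}|\zeta-z_j|\le-\kappa|\zeta-z_j|+o(1).
\]
Apply that lemma, with $t_0=1$ and $\delta=(1-e^{-\kappa})r/2$, on successive time intervals. Except with probability $e^{-cN}$, a trajectory starting in $W_j(r)$ remains in $W_j(2r)$ up to time $e^{cN}$ and lies in $W_j(r)$ at all integer times in this range.

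We have $\E[Z\mid z]=z-\nabla\Phi_N(z)$, and the trace of the conditional covariance of $Z$ is at most $C\alpha$. Near $z_j$ the map $z\mapsto z-\nabla\Phi(z)$ contracts by a factor $1-\kappa$, and it moves $z_j$ by $o(1)$. For small $\alpha$, \eqref{close} and Chebyshev's inequality therefore give
\begin{equation}\label{half}
\Pr(\sigma\in W_j(r)\mid z)\ge\tfrac12\qquad\text{whenever }|z-z_j|\le r .
\end{equation}
In particular $W_j(r)$ is not empty.

Let $\pi_j$ be the law of $\sigma$ when the pair $(\sigma,z)$ is conditioned on $|z-z_j|\le4r$. For $\psi>0$ and $F=\E[\psi\mid z]$, the ratio $\partial_eF/F$ is the change in the mean of $Ne\cdot Z$ when the conditional law is tilted by $\psi/F$. By Hoeffding's lemma, $Ne\cdot Z$ is conditionally sub-Gaussian with variance parameter $CN$. The variational formula for entropy then gives $|\nabla F|^2/F\le CN\Ent(\psi\mid z)$. Using \eqref{BL}, and taking expectations in the conditioned law,
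\[
\Ent_{\pi_j}\psi=\E\Ent(\psi\mid z)+\Ent F\le C\,\E\Ent(\psi\mid z)\le C\sum_i\E\Ent_{\pi_j}(\psi\mid\sigma_{-i}).
\]
Since $\Ent\psi\le\Cov(\psi,\ln\psi)$, the last sum is at most the entropy production of the sequential dynamics of $\pi_j$. Relative entropy thus decays as $e^{-ct}$ under that dynamics.

Now $\pi_j(\sigma)$ is proportional to $\pi(\sigma)\Pr(|z-z_j|\le4r\mid\sigma)$. If $d\alpha<r^2/4$, the last factor exceeds $1-e^{-cN}$ on $W_j(3r)$. Hence $\pi_j(\sigma)\ge e^{-CN}$ there. By Pinsker's inequality, the dynamics of $\pi_j$ started in $W_j(r)$ is within $C\sqrt Ne^{-ct}$ of $\pi_j$ at time $t$.

One update moves $Z$ by $O(N^{-1/2})$. So on $W_j(2r)$ the jump rates of the two dynamics differ by at most $e^{-cN}$. After decreasing $c$, they can be coupled to agree up to time $e^{cN}$, except with probability $e^{-cN}$. This proves \eqref{mix}. Taking $t=N$ gives $\pi_j(W_j(r))\ge1-e^{-cN}$, and (c) is proved.

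\emph{Step 5: exit times.} Let $\lambda(W)$ be the least value of $\cE(\psi)/\E_\pi\psi^2$ among functions supported in a set $W$. The spectral theorem for the killed process gives
\begin{equation}\label{surv}
\Pr\nolimits_\sigma(\text{no exit from $W$ up to time }t)\le\pi(\sigma)^{-1/2}e^{-\lambda(W)t}\le e^{CN-\lambda(W)t}.
\end{equation}
With step 4 this shows that $\lambda(W_j(2r))\le CNe^{-cN}$. The sets $W_j(2r)$ are disjoint and no single update connects two of them. The corresponding minimizers are thus orthogonal both in $L^2(\pi)$ and for $\cE$. Hence $\lambda_\cN\le e^{-cN}$, which completes (b).

Finally, let $\psi$ vanish on $\bigcup_jW_j(r)$. By \eqref{half} and the Cauchy-Schwarz inequality, $F(z)^2\le\Var(\psi\mid z)$ on every stable basic ball. So \eqref{grad} and \eqref{key} give $\E_\pi\psi^2\le C\cE(\psi)$. By \eqref{surv}, from any $\sigma$ the dynamics enters $\bigcup_jW_j(r)$ before a time $C_1N$, except with probability $e^{-N}$. The strong Markov property and \eqref{mix} give (d) at $t=2C_1N$. For later times, condition on the configuration at time $t-2C_1N$.
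\end{proof}

Step 4 and the first half of step 5 treat each stable solution separately. Even when marginal solutions are present, a stable solution of order $k$ therefore produces, for small $\alpha$, at least $\binom pk$ eigenvalues below $e^{-cN}$.

\subsection{The quadrupolar phase}

We turn to the BEG network \eqref{beg}. Put $\tau=a(1-a)T$ and $n(\theta)=2e^\theta/(1+2e^\theta)$. Let $U$ be uniform on $[-a,1-a]$ and independent of the patterns, and define
\[
\Gamma(y)=\E\,n'(yU),\qquad\tau_1=\max_{y\ge0}\Gamma(y),\qquad
\tau_2=\max_{0\le y\le y'\le1.8}\E\,n'(yU+y'\eta).
\]

\begin{theorem}\label{t:beg}
Let $7/9\le a<1$. Then $\tau_0:=\max(\tau_2,0.235)<\tau_1$. For $\tau_0<\tau<\tau_1$ and sufficiently small $\alpha>0$, all conclusions of theorem \ref{t:main} hold with $\cN=p+1$. One centre is the paramagnet, where all overlaps vanish. The others are quadrupolar: $l_\mu=\tau y_+$ for one pattern $\mu$, where $y_+$ is the larger positive root of $\Gamma(y)=\tau$, and all other overlaps, including $m_\mu$, vanish. For $\tau>\tau_1$ the conclusions hold with $\cN=1$.
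\end{theorem}

The interval is narrow. For $a=0.8$, the largest activity with a finite-loading diagram in \cite{BV}, it ends at $T\approx1.48$ and its length is at most about $0.01$.

The difficulty is to exclude mixtures of any number of patterns with arbitrary weights. This is done by a monotonicity property of
\[
K(x)=1-4n'(x)=\tanh^2\frac{x+\ln2}2,\qquad K(0)=\frac19 .
\]

\begin{lemma}\label{l:K}
Let $Y_0$ and $Y$ be independent, with $Y$ centred and supported in a closed interval of length at most $1.8$. Then
\[
\E K(Y_0+Y)\ge\min\big(\E K(Y_0),0.06\big).
\]
The inequality is strict if $\E K(Y_0)\le0.06$ and $Y$ is not constant.
\end{lemma}

\begin{proof}
We have $|K'|=\sqrt K(1-K)$ and $K''=\frac12(1-K)(1-3K)\ge\frac12-2K$. By Jensen's inequality, $k(x)=\E K(Y_0+x)$ satisfies $|k'|\le\sqrt k(1-k)$, and also $k''+2k\ge\frac12$.

Suppose $k(x_0)\le0.06$, so that $|k'(x_0)|/\sqrt2<0.165$. Let $0<|x|\le1.8$ and $u=\sqrt2|x|<2.55<\pi$. Variation of constants, whose kernel is non-negative in this range, gives
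\[
k(x_0+x)\ge k(x_0)+\big(\tfrac14-k(x_0)\big)(1-\cos u)+k'(x_0)\frac{\sin\sqrt2x}{\sqrt2}.
\]
Hence
\[
k(x_0+x)-k(x_0)-k'(x_0)x\ge0.19(1-\cos u)-0.165(u-\sin u)>0 .
\]
For the last step, note that this function of $u$ starts at zero, first increases and then decreases on $(0,\pi)$, and exceeds $0.01$ at $u=2.55$. So $k$ lies strictly above its tangent at $x_0$ up to distance $1.8$.

If $k(0)\le0.06$, take $x_0=0$ and average over $Y$. Otherwise, either $k\ge0.06$ on the whole interval, and there is nothing to prove, or the interval contains a point $x_0$ nearest to $0$ with $k(x_0)=0.06$. At that point $k'(x_0)x_0\le0$, so $\E k(Y)\ge0.06-k'(x_0)x_0\ge0.06$.
\end{proof}

By iteration and weak limits, $\min(\E K,0.06)$ also does not decrease when we add a convergent series of independent variables of this kind, or a centred Gaussian.

\begin{proof}[Proof of theorem \ref{t:beg}]
\emph{The interval is not empty.} The function $n'$ is symmetric and unimodal about $-\ln2$. The number $\Gamma(1.2)$ is its mean over an interval of length $1.2$ with midpoint in $(-0.6,-1/3]$. It is smallest for $a=7/9$, where it equals $0.2357\ldots$ Thus $\tau_1>0.235$. Suppose $\tau_2>0.235$, and let $(y,y')$ attain it. Then $\E K(yU+y'\eta)<0.06$, so lemma \ref{l:K} gives $\E K(yU)<0.06$. This forces $y'\ge y>0$, and the strict inequality in the lemma gives $\tau_2<\Gamma(y)\le\tau_1$.

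\emph{The signs do not order.} Let $\tau>0.235$. Then $\partial_1^2G\le\beta A=(1-a)/\tau<1$, and $\partial_1G=0$ at $h_1=0$. Hence $\chi_1\le\beta A$ and $s_1=0$. Moreover \eqref{fp} gives $\E h_1^2=\E h_1\partial_1G\le\beta A\,\E h_1^2$. So $h_1=0$ for every solution.

\emph{There are no mixtures.} Put $y_\mu=z_2^\mu/\sqrt{\tau v}$ and $\theta=\sum_\mu y_\mu\eta^\mu+s_2g_2/\sqrt\tau$. The equations read $\tau vy_\mu=\E\,\eta^\mu n(\theta)$, and $\chi_2=\E\,n'(\theta)/\tau$. Averaging over $\eta^\mu$, the equation for $y_\mu\ne0$ becomes
\begin{equation}\label{ymu}
\E K\big(\theta-y_\mu\eta^\mu+y_\mu U\big)=1-4\tau<0.06 .
\end{equation}
The mean of $K$ over an interval of length $y$ is at least $1-(4/y)\tanh(y/4)$, which exceeds $0.062$ for $y\ge1.8$. Thus all $|y_\mu|<1.8$, and lemma \ref{l:K} applies to every term of $\theta$. We use it three times.

Starting from $Y_0=0$ we get $\E K(\theta)\ge0.06$, that is, $\chi_2\le0.235/\tau<1$. So \eqref{C} holds and $s=0$. If some $y_\mu$ were negative, $y_\mu U$ would have a positive mean, at which $K>1/9$. Starting from this mean and adding the centred variables would contradict \eqref{ymu}. Finally, if $0<y_\mu\le y_{\mu'}$ with $\mu\ne\mu'$, then \eqref{ymu} and the lemma give $1-4\tau\ge\E K(y_\mu U+y_{\mu'}\eta^{\mu'})$, that is, $\tau\le\tau_2$.

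For $\tau>\tau_0$ the only solutions are therefore zero and the solutions of order one with $y>0$ and $\Gamma(y)=\tau$.

\emph{Stability.} Let $\Lambda(y)=y\Gamma(y)=n((1-a)y)-n(-ay)$. Then $\Lambda''(0)>0$, and $\Lambda''<0$ for $y>(\ln2)/a$. On $[0,(\ln2)/a]$ both arguments of $n$ lie in $[-\ln2,\frac27\ln2]$. There $K<1/3$ and $n'''<0$, so $\Lambda'''<0$. Thus $(y^2\Gamma')'=y\Lambda''$ changes sign once. Since $\Gamma(y)\to0$ at infinity, $\Gamma'$ has exactly one positive zero. As $\Gamma(0)=2/9<\tau$, there are for $\tau<\tau_1$ exactly two roots $y_-<y_+$, with $\Gamma'(y_-)>0>\Gamma'(y_+)$. For $\tau>\tau_1$ there is none.

At a solution of order one the Hessian of $\varphi$ is diagonal, because $s=0$ and $\partial_1\partial_2G=0$ at $h_1=0$. Its entry for $z_1$ is at least $1-\beta A$, those for $s$ are $1-\chi_q$, and the one for $z_2$ is $-y\Gamma'(y)/\tau$. So $y_+$ is stable and $y_-$ is unstable. The zero solution is stable because $\chi_1,\chi_2<1$. Theorem \ref{t:main} applies, and $z_2=\sqrt\beta\,l$ gives $l=\tau y_+$.
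\end{proof}

Some lower bound on the temperature is needed. At high activity a single condensed pattern does not describe the quadrupolar phase.

\begin{proposition}
Fix $0.235<\tau<1/(6\ln2)$ and an integer $k$. For $a$ close enough to one there are stable solutions of all orders $0,1,\dots,k$, with every $m_\mu=0$, whose free energy $\varphi$ strictly decreases with the order. For small $\alpha>0$ there are then at least $\binom pk$ eigenvalues below $e^{-cN}$.
\end{proposition}

\begin{proof}
Set $h_1=0$ and $s=0$. Expanding in the number of inactive pattern entries, we have for $j\le k$, in $C^2$ on compact sets,
\[
\varphi-\varphi(0)=(1-a)\sum_{\mu\le j}\Psi(y_\mu)+O\big((1-a)^2\big),\qquad
\Psi(y)=\frac{\tau y^2}2-\frac{2y}3-\ln\frac{1+2e^{-y}}3 .
\]
Here $\Psi'(y)=y(\tau-\Gamma(y))$, with $\Gamma$ taken at $a=1$, where the above analysis of its shape still applies. Since $\Psi(2\ln2)=2\tau\ln^22-\frac13\ln2<0$, the function $\Psi$ has a non-degenerate local minimum at some $y_+>0$, with $\Psi(y_+)<0$. The implicit function theorem gives a non-degenerate minimum near $(y_+,\dots,y_+)$, whose value decreases with $j$. The remaining directions are stable, as in the previous proof. The last assertion follows from the remark after the proof of theorem \ref{t:main}.
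\end{proof}

\subsection{The bias versus the spurious states}

For the Hopfield model without bias, \eqref{C} fails at every $T<1$, because there is a solution with $z=0$, $s\ne0$ and $\chi=1$. This is the zero-loading limit of the spin-glass solution of \cite{AGS87}. Any $\varepsilon\ne0$ in \eqref{hop} restores \eqref{C}, and with it part (a) of theorem \ref{t:main}. We now show that a suitable $\varepsilon$ removes the mixtures as well. Write $m_\mu(\sigma)=N^{-1}\sum_i\xi_i^\mu\sigma_i$.

\begin{theorem}\label{t:hop}
Consider the network \eqref{hop}.
\begin{itemize}
\item[(i)] For every $0<T<1$ there is a non-empty open interval of biases $\varepsilon$ for which, at sufficiently small $\alpha>0$, all conclusions of theorem \ref{t:main} hold with $\cN=2jp+1$ for some integer $j\ge1$. One centre has order zero and all the others have order one.
\item[(ii)] Let $0.95\le T<1$ and $\delta>0$. If $\varepsilon>0$ and then $r$ and $\alpha$ are small enough, the same holds with $\cN=2p+1$. Let $\pi_{\pm\mu}$ be the state belonging to $\pm\xi^\mu$. The bound \eqref{mix} holds for $\pi_{\pm\mu}$ and every $\sigma$ with
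\[
\pm m_\mu(\sigma)\ge\delta+\max_{\mu'\ne\mu}|m_{\mu'}(\sigma)| .
\]
Under $\pi_{\pm\mu}$, except with probability $e^{-cN}$, the sign of the local field equals $\pm\xi_i^\mu$ at all but $\delta N$ sites.
\end{itemize}
\end{theorem}

The initial configuration in (ii) may be chosen with full knowledge of the patterns. Throughout the proof we measure $z$, $s$ and $w$ in units of $\sqrt\beta$ and write $m$ for $z$. Put
\[
S=\sum_\mu m_\mu\xi^\mu,\qquad V_s(x)=\E\tanh\beta(x+sg).
\]
The equations \eqref{fp} become $m_\mu=\E\,\xi^\mu V_s(S)$ and $s(1-\chi)=\varepsilon$, with $\chi=\E V_s'(S)$. We take $\varepsilon>0$. Solutions with $s<0$ have $\chi>1$ and are unstable, so only $s>0$ has to be considered.

\begin{proof}[Proof of (i)]
The product formula for $\cosh$ shows that $\sech^2\sqrt x$ is completely monotone. So $\sech^2x$ is a mixture of centred Gaussian functions, and the same is true of $V_s'$. It follows that $V_s'(\sqrt x)$ is convex and strictly decreasing, that $V_s$ is strictly concave on $[0,\infty)$, and that $\sqrt x\,V_s(\sqrt x)$ is strictly concave.

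The number $V_s'(0)$ decreases strictly from $\beta$ to $0$ as $s$ increases. Let $s_c$ be the point where it equals one. The function $s(1-V_s'(0))$ is negative on $(0,s_c)$. Beyond $s_c$ it increases to infinity with a positive derivative. So exactly one solution of order zero has $s>0$, and it is stable.

For $s<s_c$ let $m(s)$ be the positive fixed point of $V_s$, and put
\[
e(s)=s\,\big[1-V_s'(m(s))\big].
\]
The solutions of order one are the points $(\pm m(s),s)$ with $e(s)=\varepsilon$. The entry of the Hessian for $m$ is $1-V_s'(m(s))>0$, and its Schur complement is $e'(s)$. So such a solution is stable if $e'(s)>0$ and unstable if $e'(s)<0$. The function $e$ is positive and analytic on $(0,s_c)$ and tends to zero at both ends. Let $\varepsilon_*$ be its maximum. For $\varepsilon$ slightly below $\varepsilon_*$ all roots of $e(s)=\varepsilon$ are simple, and the smallest one is stable.

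At a solution of order at least two, $S^2$ is not constant. Jensen's inequality gives
\[
|m|^2=\E\,SV_s(S)<|m|\,V_s(|m|),
\]
so $s<s_c$ and $|m|<m(s)$. A second application gives $\chi\ge V_s'(|m|)>V_s'(m(s))$. Hence $\varepsilon<e(s)\le\varepsilon_*$.

For $\varepsilon\in[\varepsilon_*/2,\varepsilon_*]$ the bounds of section \ref{s:mf} are uniform, and $s\ge\varepsilon$. The triples $(\varepsilon,m,s)$ of order at least two with $s>0$ therefore form a compact set, on which $\varepsilon$ stays away from $\varepsilon_*$. So for $\varepsilon$ slightly below $\varepsilon_*$ there is no such solution, and theorem \ref{t:main} gives (i).
\end{proof}

Formally, at $T=0$ the equation $e(s)=\varepsilon$ is the replica-symmetric equation of \cite{AGS87} at loading $\varepsilon^2$. The bias thus imitates the cross-talk of a loading close to $0.138$, at which the overlap is still about $0.97$.

Part (ii) needs one more inequality.

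\begin{lemma}\label{l:D}
Let $Y$ be symmetric with $\E\cosh2\beta Y\le1.4$, and let $D(x)=\E\tanh\beta(x+Y)$. Then $D''(x)\le-0.8\beta^2\sinh(2\beta x)/(1+\cosh2\beta x)^2$ for $x\ge0$.
\end{lemma}

\begin{proof}
With $u=\cosh2\beta x$ and $y=\cosh2\beta Y$, symmetry gives $D'(x)=2\beta\,\E[(1+uy)/(u+y)^2]$. Now
\[
\frac{\partial}{\partial u}\frac{1+uy}{(u+y)^2}=\frac{y^2-uy-2}{(u+y)^3}\le\frac{2y-3}{(1+u)^2}.
\]
Indeed, with $P=1+u\ge2$ and $t=y-1\ge0$, clearing denominators leaves
\[
3P^2(P-2)t+P(5P-3)t^2+(6P-1)t^3+2t^4\ge0 .
\]
Averaging, and using $\E(2y-3)\le-0.2$, proves the lemma.
\end{proof}

The hypothesis holds if $Y$ is a linear combination of the $\xi^\mu$ and $g$ with $\beta^2\Var Y\le0.16$, because then $\E\cosh2\beta Y\le e^{0.32}<1.4$.

\begin{proof}[Proof of (ii)]
\emph{The count.} Let $m_*=\tanh\beta m_*>0$. Since $\tanh0.4<0.38\le0.4\,T$, we have $\beta m_*<0.4$. At a solution put $h=S+sg$ and $R^2=\E h^2$. By Jensen's inequality,
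\[
R^2=\E\,h\tanh\beta h+\varepsilon s\le R\tanh\beta R+\varepsilon R .
\]
So $\beta R<0.4$ for small $\varepsilon$.

Suppose the order is at least two. By symmetry we may assume $m_1\ge m_2>0$. Apply lemma \ref{l:D} with $Y=h-m_1\xi^1-m_2\xi^2$. The sum and the difference of the two equations read $D(m_1\pm m_2)=m_1\pm m_2$. Strict concavity forces $m_1=m_2$ and $D'(0)>1$. The Hessian in the direction $(1,-1)/\sqrt2$ is then $1-D'(0)<0$, so the solution is unstable.

For order one, $e'>0$ near $s=0$. The function $V_s(m)/m$ is analytic in $(m^2,s)$ near $(0,s_c)$, with a negative derivative in $m^2$. So $m(s)^2$ and $e(s)$ extend analytically across $s_c$, and $e'<0$ just to the left of $s_c$. For small $\varepsilon$ the equation $e(s)=\varepsilon$ thus has one stable and one unstable root, and no others. Hence $\cN=2p+1$, and the stable solutions of order one tend to $(\pm m_*,0)$ as $\varepsilon\to0$.

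\emph{The basins.} Let $m_1(\sigma)\ge\delta+\max_{\mu>1}|m_\mu(\sigma)|$. Consider first the gradient flow without bias,
\[
\dot m_\mu=\E\,\xi^\mu\tanh\beta S-m_\mu ,
\]
started at the overlap vector of $\sigma$, whose norm is at most $\sqrt2$ by \eqref{op}. The flow preserves signs, and we may assume all $m_\mu\ge0$. The constants below depend only on $T$ and $\delta$.

Since $\frac d{dt}|m|\le\tanh\beta|m|-|m|$, we have $\beta|m|\le0.4$ after a bounded time $t_1$. For $\mu>1$ the quantities $u_\pm=m_1\pm m_\mu$ satisfy $\dot u_\pm=D(u_\pm)-u_\pm$, where $D$ is formed with $Y=S-m_1\xi^1-m_\mu\xi^\mu$. In particular $u_-\ge\delta e^{-t}$. For $t\ge t_1$, lemma \ref{l:D} gives
\[
\frac{D(u_-)}{u_-}-\frac{D(u_+)}{u_+}\ge c\,(u_+^2-u_-^2).
\]
So the ratio $\varrho_\mu=m_\mu/m_1$ obeys
\begin{equation}\label{ratio}
\dot\varrho_\mu=\frac{u_-\dot u_+-u_+\dot u_-}{2m_1^2}\le-c\,m_1^2(1-\varrho_\mu^2)\varrho_\mu .
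\end{equation}
Consequently $1-\varrho_\mu$ and $m_1/|m|$ do not decrease after $t_1$, and they are bounded below. So is $|m|$, because $\frac d{dt}|m|\ge(\beta-1)|m|-\beta^3|m|^3$. Thus $m_1\ge c$, and \eqref{ratio} gives $\sum_{\mu>1}m_\mu^2\le Ce^{-ct}$. Now $\dot m_1=\tanh\beta m_1-m_1+O(e^{-ct})$. Hence the flow converges to $\bar m=(m_*,0,\dots,0)$, uniformly in $p$ and $\sigma$.

The Hessian of $\Phi$ does not depend on $\varepsilon$, and at $\bar m$ it is a positive multiple of the identity. So $\Phi$ is uniformly convex on a ball about $\bar m$ whose radius $r_0$ is independent of $p$ and $\varepsilon$. Choose a bounded time at which the flow without bias is within $r_0/10$ of $\bar m$. For small $\varepsilon$, Gronwall's inequality puts the flow with bias, started at $Z(\sigma)$, within $r_0/5$ of $\bar m$ at that time. The centre belonging to $\xi^1$ is also within $r_0/5$ of $\bar m$. By convexity, the flow comes within $r/2$ of this centre after a further bounded time. Lemma \ref{l:track} and part (c) of theorem \ref{t:main} now give \eqref{mix}.

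\emph{The local fields.} In the present units the local field at site $i$ is $L_iZ(\sigma)+O(\alpha)$, while $L_i\bar m=m_*\xi_i^1$. By \eqref{op}, the fraction of sites where their signs differ is at most $C(|Z(\sigma)-\bar m|^2+\alpha^2)$. Under $\pi_{+1}$ this is less than $\delta$, except with probability $e^{-cN}$, once $\varepsilon$, $r$ and $\alpha$ are small.
\end{proof}

\section{Concluding remarks}\label{s:end}

At positive temperature and small extensive loading, the metastable states of a Hebbian network have been read off from its zero-loading equations, provided these are non-degenerate and allow for arbitrarily many condensed patterns and a Gaussian component. For $7/9\le a<1$, the BEG network has no spurious attractor apart from the paramagnet in a temperature interval just below the appearance of the quadrupolar states. The Hopfield couplings acquire the analogous property, at any $T<1$, once a suitable Hebbian bias is added.

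We have not estimated $\alpha_0$, and nothing is claimed near the critical capacity or at $T=0$. The time $O(N)$ in part (d) of theorem \ref{t:main} is probably not optimal. We expect $j=1$ in part (i) of theorem \ref{t:hop}, and the results of \cite{AGS85} suggest that the count $2p+1$ for weak bias persists down to $T\approx0.46$. For the BEG network it remains to classify the solutions of \eqref{fp} at lower activities, such as $a=2/3$, where the crossover region of \cite{BV} contains retrieval states rather than quadrupolar ones.

\appendix
\section{Uniform estimates at finite loading}

\begin{proof}[Proof of lemma \ref{l:unif}]
Let $\delta'\in(0,1)$. The singular values of an $N\times p$ matrix with independent, bounded, centred entries of unit variance lie within $C(\sqrt p+t)$ of $\sqrt N$, except with probability $2e^{-t^2}$ \cite{V18}. Applied to each channel, this gives, for small $\alpha$ and with probability at least $1-e^{-cN}$,
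\begin{equation}\label{cov}
\Big|\frac1N\sum_i|L_iu|^2-|u|^2\Big|\le\delta'|u|^2\quad\text{for all }u .
\end{equation}
This contains \eqref{op}. The first two derivatives of $G_i$ differ from those of $G$ by $O(\alpha)$, uniformly. So we may replace $G_i$ by $G$ in proving \eqref{close}.

Let $\psi$ be a fixed Lipschitz function on $\R^d\times\R^d$. For $|z|\le R$ and $|u|\le1$, the variables $\psi(L_iz,L_iu)$ are independent and uniformly sub-Gaussian. Their average is within $\delta'$ of its mean, except with probability $2e^{-c\delta'^2N}$. By \eqref{op}, both the average and its mean are Lipschitz in $(z,u)$, uniformly in $N$. A union bound over a net of $(C/\delta')^{2dp}$ points shows that, for small $\alpha$, the error is at most $2\delta'$ for all $(z,u)$ simultaneously.

Let $[x]$ be the projection of $x\in\R^d$ onto the ball of radius $M\ge1$. We apply the above to the three Lipschitz functions of $(h,x)$
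\[
[x]\cdot\nabla G(h),\qquad[x]\cdot\nabla^2G(h)[x],\qquad|[x]|^2 .
\]
Replacing $[x]$ by $x$ in the first two changes them by at most $C(|x|^2-|[x]|^2)$. At $x=L_iu$ this error has mean $O(M^{-2})$. By \eqref{cov} and the third function, its average over $i$ is $O(M^{-2}+\delta')$. Choosing $M$ large, then $\delta'$ small and then $\alpha$ small, and taking the supremum over $u$, proves \eqref{close}.
\end{proof}

\begin{proof}[Proof of lemma \ref{l:track}]
We work on the event of lemma \ref{l:unif}, with $R\ge\max|Z|$ and a tolerance $\delta'$ to be chosen. The conditional law of $\sigma_i$ has weights $\rho(x)e^{h_i\cdot f(x)}$, where $h_i=L_iZ(\sigma)+O(\alpha)$. Hence $\mathcal Lf(\sigma_i)=\nabla G_i(L_iZ)-f(\sigma_i)+O(\alpha)$. By \eqref{op} and \eqref{close},
\[
\mathcal LZ=-\nabla\Phi_N(Z)+O(\alpha)=-\nabla\Phi(Z)+O(\alpha+\delta').
\]
The martingale part of $Z(\sigma(t))$ is $\mathcal M(t)=N^{-1}\sum_iL_i^{\mathsf T}\mathcal M_i(t)$, where $\mathcal M_i$ is that of $f(\sigma_i(t))$. For $t\le t_0$ the $\mathcal M_i$ and their predictable variations are bounded by a constant, and no two of them jump together.

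Fix a unit vector $u$. By \eqref{op}, the sites with $|L_iu|>1/\delta'$ contribute at most $C\delta'$ to $u\cdot\mathcal M$. The other sites contribute a martingale with jumps at most $J=C/(\delta'N)$ and predictable variation at most $V=C/N$. Such a martingale reaches the level $x$ with probability at most $\exp[-x^2/(2V+2Jx)]$ \cite{vdG}. For $x=\delta'$ this is $e^{-c\delta'^2N}$.

A union bound over a $\frac12$-net of at most $5^{dp}$ unit vectors gives $\sup_{t\le t_0}|\mathcal M(t)|\le C\delta'$, except with probability $e^{-cN}$, provided $\alpha$ is small. Since $\nabla\Phi$ is Lipschitz, Gronwall's inequality bounds the distance to the flow by $C(\alpha+\delta')$, where $C$ depends only on the model and on $t_0$. This is less than $\delta$ for small $\delta'$ and $\alpha$.
\end{proof}

\end{document}
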